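\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathrm P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\newcommand{\hL}{\hat\Lambda}

\title{Permutation Importance of Multivariate Random Forests under Pure Noise: Spurious Gaps and Spurious Interaction Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two patterns in the output of a multivariate random forest (MRF) are read as evidence of signal: a large ratio between consecutive permutation importances, and a hub feature shared by the highest-scoring interactions. We prove that both occur when the outcome is independent of every feature. The setting has $p\ge n$ independent balanced binary features, greedy trees of fixed or slowly growing depth, subsample fraction $\rho$, and $\texttt{mtry}=p^{\beta+o(1)}$. There is a phase transition at $\beta=\rho$. Below it, apart from a discrete set of values of $\beta$, the ratios of the leading importances tend to one. Above it, the leading importances are proportional to a negative power of the marginal canonical correlation $p$-values, up to a factor determined by the outcome covariance. Their maximum then has a Fr\'echet limit, with tail index $1+\rho^{-1/2}$ when \texttt{mtry} is proportional to $p$. In this phase, for standardized outcomes and an explicit range of forest sizes, the leading interactions all contain the same noise feature with probability tending to one. The number of its partners is a random power of $p$, and we find the limit law of the exponent.
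\end{abstract}

\textbf{Keywords:} Multivariate Random Forests, Permutation Importance, Extreme Values, Max-Ratio Rule, Interaction Hubs

\section{Introduction}

A feature screening procedure ends with a ranked list, and the analyst must decide how much of its top to believe. With many features this is a question about extremes, because the first entry has been selected from $p$ competitors. For correlations, the extremes produced by noise are well understood \citep{FSZ}. For the permutation-based variable importance measure (PVIM) of a random forest \citep{Breiman}, three kinds of answer are in use: resampling, featurewise inference, and rules based on the shape of the list.

Resampling methods permute the outcome and refit the forest many times \citep{Altmann}. They need little theory. However, they are costly at the scale of a genome-wide association study, and they do not explain how the null distribution depends on the tuning parameters.

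Featurewise inference attaches a standard error to each importance \citep{IL}. It is supported by a central limit theorem for a fixed informative feature \citep{Foge}. Such a theorem does not describe the largest of $p$ uninformative scores.

Shape-based rules use a single forest. One keeps the features whose importance exceeds the magnitude of the most negative score \citep{SMT}. Another, the max-ratio rule, cuts the list where the ratio of consecutive scores is large \citep{HLW,ZF}. Both presume that noise produces an unremarkable list, although the null distribution of out-of-bag importance has been observed to be skewed to the right \citep{JCB}.

Wang, Thakar, Schick and Fu \citep{WTSF} recently proved a sure screening property for the PVIM of multivariate random forests (MRF). In their study of facial morphology they select features by a max-ratio rule and contrast the forest with featurewise canonical correlation analysis (CCA). They also rank pairs by an interactive-PVIM, and find that the leading pairs share a hub gene. This suggests a question that, to our knowledge, has not been studied: \emph{would the same analysis show gaps and hubs if there were no signal at all?}

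In this paper we show that it can, and we obtain the limit laws. The feature with the largest spurious correlation in the full sample has an advantage in every subsample. Greedy selection converts a difference of order one between chi-square statistics into a constant factor between split frequencies, and this creates the gaps. The most frequently used feature also carries the most permutation noise. That noise is redrawn for each of its $p-1$ possible partners, and this creates the hub.

Section 2 defines the forest and states the theorems. Section 3 evaluates the limit laws, and Section 4 considers their bearing on data analysis. Section 5 discusses related theory and limitations. The proofs are in the Appendix.

\section{Methodology}

We observe $n$ independent copies $(\mathbf X_i,\mathbf Y_i)$ of $(\mathbf X,\mathbf Y)\in\mathbb R^{p+q}$. The forest has $m$ trees, which are independent given the data. Each tree uses a uniformly random subset $S\subset\{1,\dots,n\}$ of size $k$. For every node position $v$, an independent uniformly random set $J_v$ of $\mu=\texttt{mtry}$ candidate features is drawn in advance.

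A node $A$ of depth less than $D$ is split on the candidate that minimizes
\[
\sum_{A'\in\{A_L,A_R\}}\ \sum_{i\in A'}
(\mathbf Y_i-\bar{\mathbf Y}^{(A')})^\top V(A)^{-1}(\mathbf Y_i-\bar{\mathbf Y}^{(A')}),
\]
where $A_L,A_R$ are the two children, required to be nonempty, and $V(A)$ is the sample covariance of the outcomes in $A$. Ties go to the smallest index. A node at which the rule is undefined is terminal. The prediction $T(x)$ is the in-bag mean in the leaf containing $x$.

This is the usual sum-of-squares criterion in the Mahalanobis metric of the parent. The formula displayed in \citep{WTSF} weights the children by their sizes and uses each child's own covariance. Read literally, it does not depend on the outcomes, since a node of size $s$ has sum of squares $q(s-1)$ in its own metric. We therefore use the parent's metric.

\subsection{Permutation Importance of Features and Pairs}

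Let $B$ be a set of one or two features. Obtain $\widetilde{\mathbf X}^B_i$, $i\notin S$, by applying one uniformly random permutation to the out-of-bag (OOB) rows of the columns in $B$. The permutations are independent across trees and across sets $B$. Put
\[
I_B=\frac1{n-k}\sum_{i\notin S}\Big(\|\mathbf Y_i-T(\widetilde{\mathbf X}^B_i)\|^2-\|\mathbf Y_i-T(\mathbf X_i)\|^2\Big),
\]
and let $\hL_B$ be the average of $I_B$ over the trees. The PVIM of feature $j$ is $\hL_j$, and the ordered values are $\hL_{(1)}\ge\hL_{(2)}\ge\cdots$. The interactive-PVIM used in \citep{WTSF}, which goes back to the paired importance of \citep{Ishwaran}, is
\[
H_{jl}=\big|\hL_{\{j,l\}}-\hL_j-\hL_l\big|.
\]

\subsection{Theoretical Properties under Pure Noise}

\begin{condition}\label{null}
The vector $\mathbf X$ is uniform on $\{-1,1\}^p$ and independent of $\mathbf Y$. The law of $\mathbf Y$ is fixed, has positive definite covariance $\Sigma$, and satisfies $\E e^{c\|\mathbf Y\|}<\infty$ for some $c>0$.
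\end{condition}

Let $r_j$ be the sample canonical correlation between feature $j$ and the outcome, and let $P_j=\P(\chi^2_q>nr_j^2\mid r_j)$ be its CCA $p$-value. Write
\[
y_i=\Sigma^{-1/2}(\mathbf Y_i-\E\mathbf Y),\qquad
G_j=n^{-1/2}\sum_{i=1}^nX_{ij}y_i,\qquad e_j=G_j/\|G_j\|,
\]
with $e_j$ an arbitrary unit vector if $G_j=0$. For $\rho\in(0,1)$ and $\beta\in(0,1]$ define
\[
\gamma=\frac{\sqrt{\beta\rho}-\rho}{1-\rho},\qquad
\kappa=\begin{cases}(1-\sqrt{\beta\rho})^2/(1-\rho),&\beta>\rho,\\ 1-\beta,&\beta\le\rho.\end{cases}
\]
Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. All limits are as $n\to\infty$.

\begin{theorem}[Spurious gaps]\label{gaps}
There is an absolute constant $c_0>0$ with the following property. Suppose that Condition~\ref{null} holds and that
\begin{itemize}
\item[(C1)] $k=\lfloor\rho n\rfloor$ and $\log\mu/\log p\to\beta$;
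\item[(C2)] $p\ge n$, $\ 1\le D=o(\log p)$, and $2^D\log p\le n^{c_0}$;
\item[(C3)] $m\ge p^{\kappa+\varepsilon}$ for some $\varepsilon>0$.
\end{itemize}
\textup{(i)} If $\beta>\rho$, there is a deterministic sequence $a_n=n^{-1}p^{-\kappa+o(1)}$, not depending on $D$ or $m$, such that
\begin{equation}\label{power}
\max_{1\le j\le p}\Big|\frac{\hL_j}{a_n}-(e_j^\top\Sigma e_j)\,(pP_j)^{-\gamma}\Big|\xrightarrow{\ \P\ }0 .
\end{equation}
For every fixed $K$,
\[
\frac{(\hL_{(1)},\dots,\hL_{(K)})}{c_\Sigma\,a_n}\xrightarrow{\ d\ }(\Gamma_1^{-\gamma},\dots,\Gamma_K^{-\gamma}),
\]
where $c_\Sigma=\{\E(e^\top\Sigma e)^{1/\gamma}\}^{\gamma}$ and $e$ is uniform on the unit sphere. In particular, the first $K$ consecutive ratios are asymptotically independent, and
\begin{equation}\label{ratio}
\P\big(\hL_{(s)}/\hL_{(s+1)}>x\big)\longrightarrow x^{-s/\gamma},\qquad x\ge1 .
\end{equation}
\textup{(ii)} Suppose that $\beta<\rho$ and $\beta\notin\{\rho2^{-d}:d\ge1\}$. Let $d_n=\#\{0\le d<D:\rho2^{-d}>\beta\}$. Then for every fixed $s$,
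\[
\hL_{(s)}=(1+o_\P(1))\,\frac{4d_n\lambda_{\max}(\Sigma)\,\mu\log p}{np},
\qquad\text{so that}\qquad \hL_{(s)}/\hL_{(s+1)}\xrightarrow{\ \P\ }1 .
\]
\end{theorem}

The sequence $a_n$ is given explicitly in \eqref{an}. To state the second result, let $\hat\jmath$ be the feature with the largest PVIM and put
\[
K_n=\#\Big\{l\ne\hat\jmath:\ H_{\hat\jmath l}>\max_{\hat\jmath\notin\{j',l'\}}H_{j'l'}\Big\}.
\]
Thus the first $K_n$ entries in the ranking of all $\binom p2$ interactions contain $\hat\jmath$.

\begin{theorem}[Spurious hubs]\label{hubs}
In the setting of Theorem~\ref{gaps}\textup{(i)}, suppose that $\Sigma=I$ and $p^{\kappa+\varepsilon}\le m\le p^{3\kappa-\varepsilon}$. Then
\[
\frac{\log K_n}{\log p}=1-\frac{\hL_{(2)}}{\hL_{(1)}}+o_\P(1)\xrightarrow{\ d\ }1-U^\gamma,
\qquad U\sim\mathrm{Unif}(0,1).
\]
In particular, for every fixed $K$, the $K$ leading interactions share the hub $\hat\jmath$ with probability tending to one. If a second forest is grown and scored independently on the same data, then with probability tending to one its $K$ leading interactions have the same hub and none of the same partners.
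\end{theorem}

\noindent\textbf{Remark.} Three consequences hold in the phase $\beta>\rho$. First, if $\Sigma=I$, the first $K$ features of the forest are asymptotically the first $K$ features of CCA, in the same order. Second, \eqref{power} gives $\min_j\hL_j=o_\P(a_n)$, so the rule that keeps all scores above $|\min_j\hL_j|$ selects a diverging number of noise features. Third, Theorem~\ref{hubs} includes $D=1$, where the fitted forest is exactly additive.

\section{Numerical Illustration}

Table~\ref{tab} evaluates the limits for $\beta=1$, which covers the common regression choice $\mu=\lceil p/3\rceil$. In this case $1/\gamma=1+\rho^{-1/2}$ and $\kappa=(1-\sqrt\rho)/(1+\sqrt\rho)$.

\begin{table}[h]
\centering
\caption{Limits under pure noise for $\beta=1$, computed from the theorems and not by simulation.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$\rho$&Tail index $1/\gamma$&$\kappa$&$\P(\hL_{(1)}>2\hL_{(2)})$&95\% point of $\hL_{(1)}/\hL_{(2)}$&$\E(1-U^\gamma)$\\
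\midrule
0.100&4.16&0.519&0.056&2.05&0.19\\
0.250&3.00&0.333&0.125&2.71&0.25\\
0.500&2.41&0.172&0.188&3.46&0.29\\
0.632&2.26&0.114&0.209&3.77&0.31\\
\bottomrule
\end{tabular}
\end{table}

At $\rho=0.632$, the best noise feature scores more than twice the runner-up with limiting probability $0.21$. With the same subsample fraction and $\mu=\lceil\sqrt p\,\rceil$, part (ii) applies and that probability tends to zero.

\section{Implications for Data Analysis}

By \eqref{ratio}, rejecting the global null when $\hL_{(1)}/\hL_{(2)}>\alpha^{-\gamma}$ gives a test of asymptotic level $\alpha$ in the setting of part (i). It needs one forest and no estimate of $a_n$ or $\Sigma$. We have no rate of convergence, so its accuracy at a given sample size remains to be checked.

In \citep{WTSF}, the three leading interactions among males involve \emph{GPD1L}, and the four leading interactions among females involve \emph{GNG4}. Our results do not show that these findings are false. That analysis has correlated categorical genotypes and a LASSO pre-screening step, and its female hub is not a top-ranked single feature. Theorem~\ref{hubs} does show that a shared hub is not in itself evidence of interaction, even if it reappears when the forest is regrown. It also suggests an inexpensive diagnostic: under the mechanism described here, the partners change with the random seed.

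\section{Discussion}

Existing theory for PVIM concerns mainly its mean or its limit for a given feature \citep{RP,BDS}, its asymptotic normality for an informative feature \citep{Foge}, and the retention of informative features \citep{WTSF}. The last result assumes $k^2/n\to0$, whereas we take $k$ proportional to $n$, as is usual in software. Concentration of bagged selection frequencies is studied in \citep{SM}, with bounds that are informative when $k/n$ is small.

The closest work on greedy selection under an independent outcome is by Durst, Fr\"ohlich and Behr \citep{DFB}. They compute ratios of expected impurity importances for stumps with a fixed number of correlated features. Our results concern the joint law of the realized OOB importances as $p\to\infty$, and allow growing depth. They give a theoretical counterpart to the skewness observed in \citep{JCB}. Weaknesses of pairwise importance have been shown by simulation \citep{WZK}, and selection of interactions by replication has been proposed in \citep{GS}. We know of no earlier limit law for the largest null importances, or for hubs.

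Several limitations remain. Condition (C2) allows every depth $o(\log n)$ but excludes fully grown trees, and Condition~\ref{null} excludes correlated features. We do not treat the critical values $\beta=\rho2^{-d}$, $d\ge0$. Finally, the bound $m\le p^{3\kappa-\varepsilon}$ ensures that permutation noise dominates the fitted interactions. We have not determined the shape of the interaction ranking for larger forests.

\appendix
\section{Proofs}

We first record some approximations. We then prove four estimates, which concern
\begin{itemize}
\item[(1)] how often two given features occur in the same tree;
\item[(2)] how far a node score can be from the full-sample score;
\item[(3)] how often a given feature splits the root;
\item[(4)] the cancellation of the higher-order terms in the PVIM.
\end{itemize}
The theorems follow from these.

\subsection{Notation and Basic Approximations}

The splitting rule is affine invariant. We may therefore grow the trees on the $y_i$ and use the loss $x^\top\Sigma x$. Write $|\cdot|$ for the Euclidean norm and $\zeta$ for a standard Gaussian vector in $\mathbb R^q$. Put
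\[
t=\sqrt{2\log p},\qquad \rho_d=\rho2^{-d},\qquad \bar F(z)=\P(|\zeta|>z).
\]
Define $\tau$ by $\mu\bar F(\tau)=(\log p)^4$, so that $\tau=(\sqrt\beta+o(1))t$. The symbols $\P^*,\E^*$ refer to one random tree, given the data. The number $\eta>0$ is small and fixed, and $c>0$ is a constant that may depend on $\eta$ and change from line to line.

We write $\Ot(x)$ for $O(x(2^D\log p)^C)$ with $C$ absolute. For small $c_0$, a factor $\Ot(1)$ is at most $p^{o(1)}$ and also $O(n^{1/100})$. A quantity is \emph{negligible} if it is $O(p^{-b})$ for every $b$. Since $|I_B|=O(\max_i|y_i|^2)$, the Cauchy--Schwarz and Markov inequalities show that events of negligible probability can be discarded from all the averages below.

A \emph{cell} $C$ of depth $d$ is a subcube that fixes $d$ features, identified with the observations in it. For a feature $j$ that is free in $C$, define the score
\[
Z_j(S,C)=(k2^{-d})^{-1/2}\sum_{i\in S\cap C}X_{ij}y_i ,
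\]
and write $Z_j(S)$ when $d=0$. The node at position $v$ has depth $d(v)$, cell $C_v$, split feature $j_v$, and score $Z_v=Z_{j_v}(S,C_v)$. The root is $v=\varnothing$.

Let $T^{-j}$ be the tree grown with $j$ deleted from all candidate sets, and define $T^{-j,-l}$ likewise. The tree $T^{-j}$ does not depend on column $j$. If no ancestor of $v$ splits on $j$, then $C_v$ is also the cell of $T^{-j}$ at $v$. This applies whenever $j_v=j$, because a binary feature cannot occur twice on a path.

The functions $\psi_v(x)=2^{d(v)/2}x_{j_v}\one\{x\in C_v\}$ are orthonormal on the cube; compare the stump expansion in \citep{KT}. With $\chi_A(x)=\prod_{j\in A}x_j$, define $b(A)$ and $\hat y(A)$ by
\[
T^\circ=k^{-1/2}\sum_vZ_v\psi_v=\sum_Ab(A)\chi_A,\qquad
\hat y(A)=\frac1{n-k}\sum_{i\notin S}\chi_A(\mathbf X_i)y_i .
\]
At most $4^D$ of the $b(A)$ are nonzero, and
\begin{equation}\label{single}
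b(\{j\})=k^{-1/2}\sum_{v:j_v=j}2^{-d(v)/2}Z_v,\qquad
\hat y(\{j\})=\frac{\sqrt n\,G_j-\sqrt k\,Z_j(S)}{n-k}.
\end{equation}

\begin{lemma}\label{basic}
The following hold outside events of negligible probability.

\textup{(a)} Fix $r$ and $j$. Condition on the outcomes, the columns other than $j$, and the subsamples $S_a$ and candidate sets of $r$ independent trees. Let $C_a$ be cells of depths $d_a<D$, determined by these variables, in which $j$ is free. Then $(G_j,Z_j(S_1,C_1),\dots,Z_j(S_r,C_r))$ can be coupled to within $n^{-1/5}$ of a centered Gaussian vector $(G,Z_1,\dots,Z_r)$ whose blocks have covariance $I$ and satisfy
\[
\Cov(G,Z_a)=\sqrt{\rho_{d_a}}\,I,\qquad
\Cov(Z_a,Z_{a'})=\rho\,2^{(d_a+d_{a'})/2}\,\mathrm{vol}(C_a\cap C_{a'})\,I\quad(a\ne a').
\]
Here $\mathrm{vol}$ is the uniform measure on the cube, so the last coefficient is at most $\rho$.

\textup{(b)} Splitting $C$ on $j$ reduces the criterion by $|Z_j(S,C)|^2+\Ot(n^{-1/2})$, and $nr_j^2=|G_j|^2+\Ot(n^{-1/2})$. The trees $T$ and $T^{-l}$ are complete to depth $D$, with $\tau\le|Z_v|=\Ot(1)$ at every split. Uniformly on the cube, $T=\Ot(n^{-1/2})$ and $T=\bar y_S+T^\circ+\Ot(n^{-1})$.

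\textup{(c)} If $T$ uses no feature of $B$, then $I_B=0$. Otherwise, with respect to the permutation $\pi$,
\[
\E_\pi I_B=2\sum_{A\cap B\ne\emptyset}b(A)^\top\Sigma\hat y(A)+\Ot(n^{-3/2})=\Ot(n^{-1}),
\]
and $I_B-\E_\pi I_B$ is sub-Gaussian with scale $\Ot(n^{-1})$. If $\Sigma=I$, then
\[
\Var_\pi I_B=\frac4{n-k}\sum_{A\cap B\ne\emptyset}|b(A)|^2+\Ot(n^{-5/2}).
\]
\end{lemma}

\begin{proof}
We may assume that $\max_i|y_i|\le\log^2p$. There are $\exp(O(\log^2p))$ cells of depth $d\le2D$. Hoeffding's inequality and a union bound give, simultaneously for all of them,
\begin{equation}\label{counts}
\sum_{i\in S'\cap C}f(y_i)=\E|S'|\,2^{-d}\,\E f(y_1)+\Ot(\sqrt n),
\end{equation}
for $f(y)\in\{1,y,yy^\top\}$ and $S'\in\{\{1,\dots,n\},S_a,S_a\cap S_{a'}\}$.

(a) Zaitsev's theorem \citep{Zaitsev}, in its coupling form, states the following. A sum of independent centered vectors of fixed dimension, each bounded by $b$, can be coupled with the Gaussian vector of the same covariance so that their distance exceeds $x$ with probability at most $C\exp(-x/(Cb))$. Apply this to column $j$, with $b=\Ot(n^{-1/2})$ and $x=n^{-1/4}$. By \eqref{counts}, the conditional covariance is within $\Ot(n^{-1/2})$ of the stated one. Correcting it moves the Gaussian vector by $\Ot(n^{-1/4})$.

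(b) By \eqref{counts}, the child means differ from the parent mean by $\pm(k2^{-d})^{-1/2}Z_j(S,C)+\Ot(n^{-1})$, and the node covariance is $I+\Ot(n^{-1/2})$. This gives the reduction of the criterion, and the same computation on the full sample gives $nr_j^2$. Summing along a path gives the expansion of $T$.

For the lower bound, fix a cell and a position. Condition on the outcomes, $S$, $J_v$, and the columns fixed in the cell. By (a), the scores of the free candidates independently exceed $\tau+n^{-1/6}$ in norm with probability $(1+o(1))\bar F(\tau)$. The probability that none does is at most $\exp(-\frac12\log^4p)$, also after one candidate is deleted. Take a union bound over cells and positions, and use the formula for the reduction.

(c) Given the in-bag data and the tree, the OOB rows are independent. Let $\mathbf X_{ii'}$ be row $i$ with its $B$-coordinates taken from row $i'$. Let $\Delta$ be $T$ minus its uniform average over those coordinates. Up to a term depending only on $i$, the loss at $\mathbf X_{ii'}$ is
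\[
-2y_i^\top\Sigma\Delta(\mathbf X_{ii'})+T(\mathbf X_{ii'})^\top\Sigma T(\mathbf X_{ii'}).
\]
The second array is $\Ot(n^{-1})$. By bounded differences, its grand mean and its diagonal mean differ by $\Ot(n^{-3/2})$.

The empirical law of the $B$-coordinates is within $\Ot(n^{-1/2})$ of uniform, so the first array has row means $\Ot(n^{-1})$. Its column means are $\Ot(n^{-1})$ because the $y_i$ are centered. As functions of the $B$-coordinates they have uniform average zero, so the grand mean is $\Ot(n^{-3/2})$. Hence
\[
\E_\pi I_B=\frac2{n-k}\sum_{i\notin S}y_i^\top\Sigma\Delta(\mathbf X_i)+\Ot(n^{-3/2}).
\]
Replacing $T$ by $T^\circ$ costs another $\Ot(n^{-3/2})$, by Hoeffding's inequality.

For an $s\times s$ array, $\Var\sum_ia_{i\pi(i)}$ is the sum of squares of the doubly centered array divided by $s-1$ \citep{Hoeffding}. When $\Sigma=I$, the mean square of our doubly centered array is $4\E|\Delta(\mathbf X)|^2+\Ot(n^{-3/2})$, which gives the variance. Finally, a transposition changes $I_B$ by $\Ot(n^{-3/2})$. The martingale inequality for random permutations \citep{Maurey} gives a sub-Gaussian scale of $\sqrt n$ times this bound.
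\end{proof}

The $G_j$ are independent given the outcomes. Lemma~\ref{basic} therefore shows that $\max_j|G_j|=(1+o_\P(1))t$, that $P_j/\bar F(|G_j|)\to1$ uniformly in probability, and that
\begin{equation}\label{poisson}
\{(pP_j,e_j)\}_{j\le p}\ \text{converges to the process $\{\Gamma_s\}$ with independent uniform marks.}
\end{equation}

\subsection{The Four Estimates}

Put $\varphi(r)=1-\beta+\beta/(1+(r-1)\rho)$. If $\beta>\rho$, then $\theta=1/\gamma$ exceeds $2$, and substitution gives
\begin{equation}\label{kappa}
\varphi(\theta)-\frac1\theta=1-\beta+\frac{(\sqrt\beta-\sqrt\rho)^2}{1-\rho}=\kappa .
\end{equation}
For $j\ne l$, let $E_{jl}$ be the event that $T$ uses $l$ and at least one of $T$, $T^{-l}$ uses $j$. Define
\[
u_{jl}=\P^*(E_{jl}),\qquad R_j=\P^*(j_\varnothing=j),\qquad
\bar R_j=\P^*(j\in J_\varnothing,\ |Z_j(S)|\ge\tau).
\]
The exponent in the next lemma is the one given by Gaussian hypercontractivity at correlation $\sqrt\rho$; see \citep{ODonnell}.

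\begin{lemma}\label{pairs}
For each real $r\ge2$, $\|\bar R_j\|_r\le p^{-\varphi(r)+o(1)}$ and $\|u_{jl}\|_r\le p^{-2\varphi(r)+o(1)}$. If $\beta>\rho$, then $\max_{j\ne l}u_{jl}\le p^{-2\kappa+\eta}$ with probability tending to one.
\end{lemma}

\begin{proof}
Take $N$ independent auxiliary trees, where $N$ is a sufficiently large fixed power of $p$. Let $f_a\in\{0,1\}$ and the cells $C_a$ be determined without column $j$, with $j$ free in $C_a$. We claim that
\begin{equation}\label{contract}
\Big\|\frac1N\sum_af_a\one\{|Z_j(S_a,C_a)|\ge\tau\}\Big\|_r
\le p^{-\beta/(1+(r-1)\rho)+o(1)}\Big\|\frac1N\sum_af_a\Big\|_r+p^{-10}.
\end{equation}
Condition on everything except column $j$, which we call $x$. A finite net reduces the event to $e^\top Z_j(S_a,C_a)\ge(1-\eta)\tau$ for a fixed unit vector $e$. Write $e^\top Z_j(S_a,C_a)=\langle c_a,x\rangle$. By \eqref{counts}, for some $\delta=\Ot(n^{-1/2})$,
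\[
|c_a|^2\le1+\delta,\qquad \langle c_a,c_{a'}\rangle\le\rho+\delta\quad(a\ne a'),\qquad \|c_a\|_\infty\le\delta .
\]
Let $\lambda=(1-\eta)\tau/(1+(r-1)\rho)$ and $F(x)=(\sum_af_ae^{\lambda\langle c_a,x\rangle})^r$. For $s\le3$, the $s$th derivative of $F$ in one coordinate is $O((\lambda\delta)^s)F$. Replacing one sign by a standard Gaussian variable, as in Lindeberg's method, therefore multiplies $\E F$ by $1+O((\lambda\delta)^3)$. Since $n(\lambda\delta)^3\to0$, we may take $x$ Gaussian.

Kahane's inequality \citep{Kahane} states that, for a centered Gaussian vector $g$ and weights $f_a\ge0$, the moment $\E(\sum_af_ae^{g_a-\E g_a^2/2})^r$ does not decrease when the covariance increases entrywise. Compare $g_a=\lambda\langle c_a,x\rangle$ with $\lambda(\sqrt{\rho+\delta}\,g'_0+\sqrt{1-\rho}\,g'_a)$, where the $g'_a$ are independent standard Gaussian variables. The common term factors out. The Marcinkiewicz--Zygmund inequality for the remaining independent sum gives
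\[
(\E F)^{1/r}\le(1+o(1))\,e^{\lambda^2(1+(r-1)\rho)/2}\Big(\sum_af_a+O(p^r\sqrt N)\Big).
\]
Multiply by $e^{-\lambda(1-\eta)\tau}/N$ and remove the conditioning. Since $\eta$ is arbitrary, \eqref{contract} follows.

By Jensen's inequality, a $\P^*$-probability has $L^r$ norm at most that of its empirical frequency among the $N$ trees. Taking $f_a=\one\{j\in J_\varnothing\}$ for tree $a$ gives the bound for $\bar R_j$.

On $E_{jl}$, possibly after exchanging $j$ and $l$, there are positions $v,v'$ such that
\[
j\in J_v,\quad l\in J_{v'},\quad |Z_j(S,C_v(T^{-j,-l}))|\ge\tau,\quad |Z_l(S,C_{v'}(T^{-l}))|\ge\tau .
\]
Indeed, this is immediate if $T^{-l}$ uses $j$. If $T$ uses both features, choose the labels so that a split of least depth on either of them is on $j$. Apply \eqref{contract} first to column $l$, with the other three conditions in $f_a$, and then to column $j$. The two candidate conditions have probability at most $(\mu/p)^2$, and there are $p^{o(1)}$ pairs of positions. This proves the bound for $u_{jl}$. The last assertion follows from Markov's inequality with $r=\theta$ and \eqref{kappa}.
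\end{proof}

Let $F_{jv}$ be the event $\{j_v=j\}$ if $\beta>\rho$, and the event $\{j\in J_v,\ j\text{ is free in }C_v\}$ if $\beta<\rho$.

\begin{lemma}\label{dev}
Let $(z_d)$ be a bounded nonnegative sequence. With probability tending to one, for all $j$ and all positions $v$ of depth $d<D$,
\[
\P^*\big(F_{jv},\ |Z_j(S,C_v)-\sqrt{\rho_d}\,G_j|\ge z_dt\big)
\le p^{\beta-1-z_d^2/(1-\rho_d)+\eta}+p^{-2\kappa+\eta}.
\]
\end{lemma}

\begin{proof}
Call the left side $W$, and put $M=D\max_l\P^*(F_{jv},\ C_v\text{ fixes }l)$. With probability tending to one, $M\le p^{-2\kappa+\eta/2}$ for all $j,v$. For $\beta>\rho$ this is Lemma~\ref{pairs}, and for $\beta<\rho$ it follows from $M\le D^2(\mu/p)^2$.

Draw $r$ trees in succession. Given the data, the probability that all satisfy the event, and that no two of their cells $C_v$ fix a common feature, is at least $(W-rM)_+^r$. These cells are cells of the trees $T^{-j}$. For cells without common features, the Gaussian residuals $Z_a-\sqrt{\rho_d}\,G$ in Lemma~\ref{basic}(a) are independent with covariance $(1-\rho_d)I$. Hence
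\[
\E(W-rM)_+^r\le(\mu/p)^r\,p^{-rz_d^2/(1-\rho_d)+o(1)} .
\]
Take $r>2/\eta$, and apply Markov's inequality and a union bound over $j$ and $v$.
\end{proof}

Define $t_p$ by $\bar F(t_p)=1/p$, so that $t_p\sim t$. Put
\[
h(z)=e^{-\mu\bar F(z)},\qquad w(g)=\frac\mu p\,\E h\big(|\sqrt\rho\,g+\sqrt{1-\rho}\,\zeta|\big).
\]
The function $w$ is radial and increasing in $|g|$. Let $w_n$ be its value at $|g|=t_p$, and set
\begin{equation}\label{an}
a_n=\frac{\sqrt{\beta/\rho}-\beta}{1-\rho}\cdot\frac{4\log p}{n}\,w_n .
\end{equation}

\begin{lemma}\label{root}
If $\beta>\rho$, then $w_n=p^{-\kappa+o(1)}$ and $\max_j|R_j/w_n-(pP_j)^{-\gamma}|\to0$ in probability.
\end{lemma}

\begin{proof}
\emph{The function $w$.} The function $h$ is negligible on $[0,\tau]$ and tends to one beyond $(\sqrt\beta+\eta)t$. Let $g=ste$, where $e$ is a unit vector and $1/3\le s\le1+o(1)$. The point of $\{|z|\ge\sqrt\beta t\}$ nearest to $\sqrt\rho g$ is $\sqrt\beta te$, and it is unique. Gaussian tail bounds therefore give, uniformly in $s$,
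\[
w(g)=p^{\beta-1-(\sqrt\beta-s\sqrt\rho)^2/(1-\rho)+o(1)}.
\]
They also show that the law of $\sqrt\rho g+\sqrt{1-\rho}\zeta$, reweighted by $h$, has mean $(\sqrt\beta e+o(1))t$. Differentiating the Gaussian density gives
\begin{equation}\label{slope}
\frac{d\log w}{d|g|}=\Big(\frac{\sqrt\rho(\sqrt\beta-s\sqrt\rho)}{1-\rho}+o(1)\Big)t\ \ge\ (\gamma-o(1))t,
\end{equation}
with asymptotic equality when $s\to1$. Also $(\log\bar F)'(z)\sim-z$. Consequently:
\begin{itemize}
\item $w(g)/w_n\sim(p\bar F(|g|))^{-\gamma}$ when $p\bar F(|g|)$ stays in a compact subset of $(0,\infty)$;
\item $w(g)/w_n\le(p\bar F(|g|))^{-\gamma/2}$ for $t_p/2\le|g|\le t_p$;
\item $w(g)/w_n\le p^{-c}$ for $|g|\le t_p/2$.
\end{itemize}
With \eqref{poisson}, these prove the lemma with $w(G_j)$ in place of $R_j$. Since $\bar F(|\zeta|)$ is uniform, they also give, for a large even $r$,
\begin{equation}\label{onep}
\E\Big(\frac{w(\zeta)}{w(\zeta)+w_n}\Big)^r=O(1/p).
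\end{equation}

\emph{Comparison of $R_j$ with $w(G_j)$.} Moving the argument of $h$ by $O(n^{-1/5})$ changes its value by a factor $1+o(1)$ plus a negligible term, uniformly. The same is then true of $w$.

Take $s\le r$ independent trees. Condition on the outcomes, column $j$, the subsamples, and root candidate sets that all contain $j$. Put $z_a=|Z_j(S_a)|$, and suppose first that all $z_a\ge\tau$. By Lemma~\ref{basic}(b), feature $j$ wins in tree $a$ if every competing score has norm at most $z_a-n^{-1/5}$, and only if every such norm is at most $z_a+n^{-1/5}$.

The competing columns are independent. By Lemma~\ref{basic}(a), a given one exceeds these levels in two different trees with probability at most $p^{-2\beta/(1+\rho)+o(1)}=o(1/\mu)$. The probabilities with which the competitors violate at least one constraint thus have sum $\mu\sum_a\bar F(z_a)+o(1)$ and sum of squares $o(1)$. So $j$ wins all $s$ roots with probability $(1+o(1))\prod_ah(z_a)$, up to an error of negligible mean. If some $z_a<\tau$, both sides have negligible mean.

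Now integrate over column $j$ and the trees. In Lemma~\ref{basic}(a), the root scores are independent $N(\sqrt\rho G,(1-\rho)I)$ vectors given $G$. Thus, for $0\le s\le r$ and up to negligible terms,
\[
\E\frac{R_j^s\,w(G_j)^{r-s}}{(w(G_j)+w_n)^r}=(1+o(1))\,\E\Big(\frac{w(\zeta)}{w(\zeta)+w_n}\Big)^r .
\]
The binomial theorem and \eqref{onep} give
\[
\E\Big(\frac{R_j-w(G_j)}{w(G_j)+w_n}\Big)^r=o(1/p).
\]
A union bound completes the proof, since $\max_jw(G_j)=O_\P(w_n)$.
\end{proof}

\begin{lemma}\label{cancel}
Let $q_j=\sum_{A\ni j,\,|A|\ge2}b(A)^\top\Sigma\hat y(A)$. With probability tending to one, $\max_j|\E^*q_j|\le n^{-1}p^{-\kappa-c}$.
\end{lemma}

\begin{proof}
Replace each $b(A)$ and $\hat y(A)$ by zero when its norm exceeds a suitable bound $\Ot(n^{-1/2})$. This changes $q_j$ with negligible probability. Write $q_j=\sum_{l\ne j}q_{jl}$, where $q_{jl}$ collects the sets with $\min(A\setminus\{j\})=l$. Then $q_j$ and $q_{jl}$ are $\Ot(n^{-1})$, and $q_{jl}$ vanishes unless the tree uses both $j$ and $l$.

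Take two independent trees $T_1,T_2$. Let $\Phi$ reverse the signs of column $l$ on the OOB rows of $T_1$. This map preserves the law of the data, leaves $T_1$ unchanged, and reverses the sign of $q_{jl}(T_1)$. Hence
\[
\E[q_{jl}(T_1)q_j(T_2)]=\tfrac12\E\big[q_{jl}(T_1)\{q_j(T_2)-q_j(T_2)\circ\Phi\}\big].
\]
The difference in braces vanishes unless one of the two versions of $T_2$ uses $l$ and one uses $j$. A version that does not use $l$ equals $T_2^{-l}$, which is unaffected by $\Phi$. So the difference vanishes unless $E_{jl}$ holds for one of the versions. By invariance under $\Phi$, the display is bounded by $\Ot(n^{-2})\E u_{jl}^2$. Lemma~\ref{pairs} now gives
\[
\sum_j\E(\E^*q_j)^2\le n^{-2}p^{-2\kappa'+o(1)},\qquad
\kappa'=2\varphi(2)-1=1-\frac{2\beta\rho}{1+\rho}.
\]
It remains to check that $\kappa'>\kappa$. For $\beta\le\rho$ this follows from $2\rho<1+\rho$. For $\beta\ge\rho$, the difference $\kappa'-\kappa$ is concave in $\sqrt\beta$. It is positive at $\beta=\rho$, and at $\beta=1$ it equals $\frac{1-\rho}{1+\rho}-\frac{1-\sqrt\rho}{1+\sqrt\rho}>0$.
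\end{proof}

\subsection{Proof of Theorem~\ref{gaps}}

All bounds below hold uniformly in $j$, with probability tending to one. Let $u_j=\P^*(T\text{ uses }j)$. If $\beta<\rho$, we use $u_j\le2^D\mu/p$.

Suppose that $\beta>\rho$. A split on $j$ at depth $d$ forces
\[
|Z_v-\sqrt{\rho_d}\,G_j|\ge(\sqrt\beta-\sqrt{\rho_d}-\eta)t.
\]
The function $x\mapsto(\sqrt\beta-x)^2/(1-x^2)$ is strictly decreasing on $[0,\sqrt\beta)$. Lemma~\ref{dev} and \eqref{kappa} therefore give
\begin{equation}\label{nonroot}
\P^*(T\text{ uses $j$ below the root})\le p^{-\kappa-c}.
\end{equation}
By Lemma~\ref{root}, $\max_ju_j=O_\P(w_n)$.

In both phases, $I_j$ is $\Ot(n^{-1})$ outside a negligible event and vanishes unless $T$ uses $j$. Bernstein's inequality and (C3) give
\[
|\hL_j-\E^*I_j|\le\Ot(n^{-1})\big(\sqrt{u_j/m}+1/m\big)+p^{-10}\le n^{-1}p^{-\kappa-c}.
\]
Combining this with Lemmas~\ref{basic}(c) and~\ref{cancel} yields
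\begin{equation}\label{reduce}
\hL_j=\E^*\big[2b(\{j\})^\top\Sigma\hat y(\{j\})\big]+\Ot(n^{-3/2})u_j+O(n^{-1}p^{-\kappa-c}).
\end{equation}

\noindent\textbf{Proof of (i).}
By \eqref{nonroot}, only trees with root $j$ matter in \eqref{reduce}. By Lemma~\ref{dev}, all of these, apart from $\P^*$-probability $p^{-\kappa-c}$, satisfy
\[
|Z_\varnothing-\sqrt\rho\,G_j|\le(\sqrt\beta-\sqrt\rho+\eta)t .
\]
We also have $|Z_\varnothing|\ge\tau$ and $|G_j|\le(1+\eta)t$. The triangle inequality is thus within $O(\eta t)$ of equality, which forces
\begin{equation}\label{align}
G_j=te_j+O(\eta t),\qquad Z_\varnothing=\sqrt\beta\,te_j+O(\sqrt\eta\,t).
\end{equation}
For these trees, \eqref{single} gives
\[
2b(\{j\})^\top\Sigma\hat y(\{j\})
=\frac{2t^2}{n}\Big(\frac{\sqrt{\beta/\rho}-\beta}{1-\rho}\,e_j^\top\Sigma e_j+O(\sqrt\eta)\Big).
\]
Since $\eta$ is arbitrary, $\hL_j/a_n=(e_j^\top\Sigma e_j)R_j/w_n+o_\P(1)$ uniformly in $j$. Lemma~\ref{root} now gives \eqref{power}.

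By \eqref{poisson}, the points $(e_j^\top\Sigma e_j)(pP_j)^{-\gamma}$ converge to a Poisson process whose mean number of points above $x$ is $(x/c_\Sigma)^{-1/\gamma}$. This gives the joint limit. The variables $(\Gamma_s/\Gamma_{s+1})^s$ are independent and uniform, which gives \eqref{ratio}.

\medskip
\noindent\textbf{Proof of (ii).}
At levels with $\rho_d<\beta$, the difference $\sqrt\beta-\sqrt{\rho_d}$ is bounded away from zero. By Lemma~\ref{dev}, feature $j$ is used at those levels with $\P^*$-probability at most $p^{-\kappa-c}$.

Let $v$ be one of the boundedly many positions with $\rho_d>\beta$. Lemma~\ref{dev} at the root shows that $\P^*(|Z_j(S)-\sqrt\rho G_j|\ge\eta t)\le p^{-c}$. The set $J_v$ is independent of $S$, and $\P^*(j\in J_v,\ C_v\text{ fixes }j)\le D(\mu/p)^2$. Apply Lemma~\ref{dev} also at $v$. On $\{j\in J_v\}$, apart from $\P^*$-probability $p^{-\kappa-c}$, feature $j$ is free in $C_v$ and
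\begin{equation}\label{typical}
|Z_j(S,C_v)-\sqrt{\rho_d}\,G_j|\le\eta t,\qquad |Z_j(S)-\sqrt\rho\,G_j|\le\eta t .
\end{equation}
By \eqref{single}, the contribution of $v$ to \eqref{reduce} is therefore
\[
\frac{2^{1-d}}n\big(G_j^\top\Sigma G_j+O(\eta t^2)\big)\,\P^*(j_v=j)+O(n^{-1}p^{-\kappa-c}).
\]
There are $2^d$ positions at depth $d$, and $\P^*(j_v=j)\le\mu/p$. This proves the upper bound.

For the lower bound, let $e$ be a leading unit eigenvector of $\Sigma$. By Lemma~\ref{basic}(a), the number of $j$ with $|G_j-te|\le\eta t$ diverges in probability. For such $j$ and small $\eta$, \eqref{typical} gives a score of norm at least $(\sqrt\beta+2\eta)t$. The $\P^*$-probability that $j$ is a candidate with such a score and loses is at most
\[
\frac\mu p\sum_l\frac\mu p\,\P^*\big(|Z_l(S,C_v(T^{-l}))|\ge(\sqrt\beta+\eta)t\big).
\]
The sum does not depend on $j$ and has expectation $o(1)$. Hence $\P^*(j_v=j)=(1+o_\P(1))\mu/p$ for all these $j$. Letting $\eta\to0$ completes the proof. \qed

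\subsection{Proof of Theorem~\ref{hubs}}

Let $\mathcal G$ be generated by the data and the trees, without the permutations. The variables $\xi_B=\hL_B-\E(\hL_B\mid\mathcal G)$ are independent given $\mathcal G$. Since $m$ is at most a power of $p$, we may assume that Lemma~\ref{basic}(b,c) holds for every tree and every $B$. Put
\[
x_j=(pP_j)^{-\gamma},\qquad \nu_n=\frac{2^{D+1}\beta t^2}{k(n-k)},\qquad
\sigma^2=\frac{\nu_nw_n}m=\frac{p^{-\kappa+o(1)}}{mn^2}.
\]

\noindent\textbf{Step 1: variances for single features.}
Call a tree \emph{regular} if no feature occurs in it twice and all $|Z_v|\le(\sqrt\beta+\eta)t$. We first show that, with probability tending to one,
\begin{equation}\label{regular}
\max_j\P^*(j_\varnothing=j,\ T\text{ is not regular})\le p^{-\kappa-c}.
\end{equation}
The root score is controlled by \eqref{align}, applied with a smaller $\eta$. For the other nodes, condition on the outcomes, column $j$, $S$ and $J_\varnothing$. For each $l\ne j$, apply Lemma~\ref{basic}(a) to the cells of $T^{-l}$.

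The probability that some $l\ne j$ splits a non-root node with too large a score is at most $2^D\mu p^{-(\sqrt\beta+\eta)^2+o(1)}\le p^{-c}$. Two nodes that split on $l$ have disjoint cells in $T^{-l}$, so their scores are conditionally independent. The probability that some $l\ne j$ occurs twice is therefore $O(4^Dp(\mu/p)^2\bar F(\tau)^2)\le p^{-c}$.

Let $A_j\le\bar R_j$ be the $\P^*$-probability that one of these failures occurs together with the event defining $\bar R_j$. Since $\bar R_j$ depends only on the outcomes and column $j$, Lemma~\ref{pairs} and \eqref{kappa} give, up to negligible terms,
\[
\E A_j^\theta\le\E[A_j\bar R_j^{\theta-1}]\le p^{-c}\,\E\bar R_j^\theta\le p^{-1-\theta\kappa-c+o(1)} .
\]
This proves \eqref{regular}.

Consider a regular tree with root $j$. Its functions $\psi_v$ have disjoint Fourier supports. Indeed, every set in the support of $\psi_v$ contains $j_v$, and no set in the support of another $\psi_{v'}$ does unless $v$ is an ancestor of $v'$. The sets containing $j$ carry all the squared norm of $\psi_\varnothing$, and half that of each of the other $2^D-2$ functions. So
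\[
\sum_{A\ni j}|b(A)|^2=(1+O(\eta))\,2^{D-1}\beta t^2/k,\qquad
\Var_\pi I_j=(1+O(\eta))\nu_n .
\]
By \eqref{nonroot}, \eqref{regular}, Lemma~\ref{root} and Bernstein's inequality, the forest has $mw_n(x_j+o_\P(1))$ such trees. At most $mp^{-\kappa-c}$ other trees use $j$, and each has variance $\Ot(n^{-2})$. Hence, uniformly in $j$,
\[
\Var(\xi_j\mid\mathcal G)=\sigma^2(x_j+o_\P(1)).
\]

\noindent\textbf{Step 2: pairs.}
If a tree does not use $l$, then $I_{\{j,l\}}$ has the same conditional law as $I_j$, and $I_l=0$. Conditional means and variances are thus additive, except on the $N_{jl}$ trees that use both features. By Lemma~\ref{pairs} and Bernstein's inequality, $\max N_{jl}\le p^{2\eta}(1+mp^{-2\kappa})$ with probability tending to one. Therefore
\[
\frac{|\E(\hL_{\{j,l\}}-\hL_j-\hL_l\mid\mathcal G)|}{\sigma}
\le\frac{\Ot(n^{-1})N_{jl}}{m\sigma}
\le p^{3\eta}\Big(\sqrt{p^\kappa/m}+\sqrt{m/p^{3\kappa}}\Big)\longrightarrow0
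\]
for small $\eta$. The error in additivity of the variances, divided by $\sigma^2$, is at most $p^{3\eta}(p^\kappa/m+p^{-\kappa})\to0$. Uniformly over pairs, we obtain
\begin{equation}\label{H}
H_{jl}=|\xi_{\{j,l\}}-\xi_j-\xi_l|+o_\P(\sigma),\qquad
\Var(\xi_{\{j,l\}}\mid\mathcal G)=\sigma^2(x_j+x_l+o_\P(1)).
\end{equation}

\noindent\textbf{Step 3: tails.}
Each $\xi_B$ is a sum of $O_\P(mw_n)$ independent centered terms with sub-Gaussian scale $\Ot(1/(mn))$. For bounded $s$, a third-order Taylor expansion gives, uniformly in $B$,
\[
\log\E\big(e^{st\xi_B/\sigma}\mid\mathcal G\big)
=\frac{s^2t^2}{2\sigma^2}\Var(\xi_B\mid\mathcal G)+O_\P\big(p^{o(1)}(mw_n)^{-1/2}\big).
\]
The remainder tends to zero by (C3). For $y,z$ in compact subsets of $(0,\infty)$, Chernoff's bound and the G\"artner--Ellis lower bound \citep[Theorem 2.3.6]{DZ} give
\begin{equation}\label{tails}
\P(|\xi_B|>z\sigma t\mid\mathcal G)\
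\begin{cases}\le3p^{-z^2/y},&\text{if }\Var(\xi_B\mid\mathcal G)\le y\sigma^2,\\
\ge p^{-z^2/y-o(1)},&\text{if }\Var(\xi_B\mid\mathcal G)\ge y\sigma^2.\end{cases}
\end{equation}
The lower bound is uniform in $B$, because it holds along every sequence of sets whose normalized variances converge.

\medskip
\noindent\textbf{Step 4: counting.}
Relabel the features so that $x_1\ge x_2\ge\cdots$. By \eqref{poisson}, $(x_1,x_2,\dots)$ converges in finite-dimensional distributions to $(\Gamma_1^{-\gamma},\Gamma_2^{-\gamma},\dots)$. By \eqref{power}, $\hat\jmath=1$ with probability tending to one.

Choose a fixed $L\ge2$ such that $x_{L+1}\le\eta^2/2$ with probability at least $1-\eta$ for large $n$, and work on that event. Use \eqref{tails} with a union bound for indices above $L$, and Chebyshev's inequality for the finitely many others. With probability tending to one, all $|\xi_j|\le2\eta\sigma t$, and $|\xi_{\{j,l\}}|\le3\eta\sigma t$ whenever $j,l\le L$ or $j,l>L$.

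For $j\le L$, the variables $\xi_{\{j,l\}}$, $l>L$, are conditionally independent, with variances between $(x_j-\eta^2)\sigma^2$ and $(x_j+\eta^2)\sigma^2$. By \eqref{tails}, their largest absolute value is at most $(\sqrt{x_j}+2\eta)\sigma t$. For $0<z^2<x_j-\eta^2$, Markov's and Chebyshev's inequalities show that the number exceeding $z\sigma t$ in absolute value lies between
\[
p^{1-z^2/(x_j-\eta^2)-o_\P(1)}\qquad\text{and}\qquad p^{1-z^2/(x_j+\eta^2)+o_\P(1)} .
\]
Combine these facts with \eqref{H} and let $\eta\to0$. The largest score of a pair avoiding feature $1$ is $(\sqrt{x_2}+o_\P(1))\sigma t$. The number of pairs containing feature $1$ that exceed it is
\[
K_n=p^{1-x_2/x_1+o_\P(1)}.
\]
Finally, $x_2/x_1=\hL_{(2)}/\hL_{(1)}+o_\P(1)$ converges in distribution to $(\Gamma_1/\Gamma_2)^\gamma$, and $\Gamma_1/\Gamma_2$ is uniform.

Feature $1$ is determined by the data, so a second forest has the same hub with probability tending to one. Each of its $K$ leading pairs then satisfies $|\xi_{\{1,l\}}|\ge\frac12\sqrt{x_2}\,\sigma t$. For a prescribed $l$, this has conditional probability $O_\P(t^{-2})$ by Chebyshev's inequality. The $K$ partners from the first forest are independent of the second forest given the data. With probability tending to one, none of them is among the second forest's $K$ partners. \qed

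\end{document}
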